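\documentclass{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cH{{\mathcal H}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Chat}{\widehat{\mathcal C}}
\newcommand{\qhat}{\widehat q}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Size}{\operatorname{Size}}
\newcommand{\Under}{\operatorname{FracUnder}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Beyond macro-coverage: the sample complexity of covering most classes}
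\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Macro-coverage can be guaranteed with one calibration example per class, but it allows many classes to be poorly covered. Classwise conformal prediction protects every class, but is uninformative with fewer than about $1/\alpha$ examples per class. We determine the cost of the guarantee in between: coverage $1-\alpha$ for all but a fraction $\gamma$ of the $K$ classes, with sets no larger than those of an oracle that applies one threshold to the given score at the stricter levels $(1-\eps)\alpha$ and $\gamma-\eta$. Suppose each property must hold for every distribution, with probability $0.9$ conditional on the calibration labels. For $\alpha,\eps,\gamma\le 1/2$ and $14/K\le\eta\le\min\{\gamma/2,1/32\}$, the necessary and sufficient number of examples per class is, up to universal constants,
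\[
B+\frac{B^2}{\log K},\qquad\text{where } B=\frac{\log(1/\eta)}{\eps\sqrt\alpha}.
\]
Once $\log K\ge B$, the dependence on $\alpha$ is therefore $1/\sqrt\alpha$ rather than $1/\alpha$. The gain comes from placing signed weights on within-class ranks. Methods whose thresholds are monotone in the calibration scores, including standard, classwise and label-weighted conformal prediction, need at least order $\log(1/\eta)/(\eps^2\alpha)$ examples per class however large $K$ is. Finally, for any continuous nondecreasing loss on class-conditional miscoverage, we show that the smallest uniform slack attainable with $N$ examples per class, as $K\to\infty$, is exactly twice the error of the best degree-$N$ polynomial approximation to the loss.
\end{abstract}

\section{Introduction}

When a classification problem has thousands of labels, a prediction set helps only if it is short and can be trusted for the label that actually occurs. Conformal prediction \citep{vovk2005} calibrates such sets without a model for the data. How much it can promise about individual classes depends on how many calibration examples each class has, and in long-tailed problems most classes have very few.

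Let $\cY=\{1,\dots,K\}$. For a fixed map $\cC:\cX\to2^\cY$, write
\[
m_y(\cC):=\P\bigl(y\notin\cC(X)\mid Y=y\bigr)
\]
for the miscoverage of class $y$. \emph{Class-conditional coverage} asks that $m_y\le\alpha$ for every $y$. Classwise conformal prediction \citep{vovk2012} achieves this on average over the calibration data, but it places a class in every prediction set if that class has fewer than $1/\alpha-1$ examples. \emph{Macro-coverage} \citep{ding2026} asks only that $K^{-1}\sum_y m_y\le\alpha$. \citet{bhattacharyya2026} showed that label-weighted conformal prediction guarantees this with as little as one example per class.

An average can hide a great deal. Macro-coverage of $90\%$ is compatible with one class in ten never being covered. For this reason, methods for many classes are also evaluated by the fraction of classes that they undercover,
\begin{equation}\label{eq:under}
\Under_\alpha(\cC):=\frac1K\sum_{y\in\cY}\one\{m_y(\cC)>\alpha\}.
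\end{equation}
On Pl@ntNet-300K, for instance, \citet{ding2026} report that standard conformal prediction with a score designed for macro-coverage leaves 180 of 1081 species below $50\%$ coverage. Classwise calibration leaves none, but its sets contain 780 species on average.

By Markov's inequality, $\Under_\alpha\le\gamma$ follows from macro-coverage of $1-\alpha\gamma$. This route is wasteful. A fraction just above $\alpha\gamma$ of very hard classes then dictates the threshold, although the user was willing to give up a fraction $\gamma$. The natural question is how many examples per class are needed to guarantee $\Under_\alpha\le\gamma$ with sets nearly as small as if the score distributions were known.

\paragraph{Our contribution.}
We answer this question up to universal constants, for guarantees conditional on the calibration labels and an oracle that applies a common threshold to the given score. The classes may be arbitrarily different from one another, and the oracle itself may undercover some of them.
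\begin{enumerate}[leftmargin=2em]
\item We introduce \emph{rank-weighted calibration}, which extends label weighting by letting the weight of a score depend on its rank within its class. It controls \eqref{eq:under} and related criteria in finite samples, for any class counts (Theorem~\ref{thm:valid}).
\item We find the optimal number of examples per class over the parameter range \eqref{eq:range}, with a lower bound that applies to every method (Theorem~\ref{thm:main}). With the other tolerances held fixed, it is of order $1/\sqrt\alpha+1/(\alpha\log K)$. So with enough classes, most of them can be certified even when a class with miscoverage $2\alpha$ would usually show no errors at all. The same theorem shows that this gain requires a non-monotone method: making a calibration score worse must sometimes make a threshold smaller.
\item For continuous criteria we find the exact slack that is unavoidable as $K\to\infty$ (Theorem~\ref{thm:price}). With one example per class, macro-coverage is the only such criterion that needs no slack.
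\end{enumerate}

\subsection{Related work}

Our starting point is \citet{bhattacharyya2026}, who build on \citet{bhattacharyya2024} to control criteria that are linear in the class-conditional coverages. Nonlinear summaries serve as evaluation metrics in \citet{ding2023} and \citet{ding2026}. The closest nonlinear guarantee is the second-moment coverage of \citet{lee2023} for repeated measurements, which corresponds to a quadratic loss below. \citet{han2026} study the label budget for useful sets that cover every class under distribution shift. Our rule for turning a confidence bound into a threshold is that of \citet{bates2021}. The monotone procedure in Theorem~\ref{thm:main} is a quantile of quantiles, as in \citet{dunn2023}.

At a fixed threshold, the error counts of the classes form a binomial mixture. \citet{tian2017} and \citet{vinayak2019} showed that $K$ coins with $N$ tosses each determine the distribution of biases to Wasserstein distance of order $1/N+1/\sqrt{N\log K}$, over a range of $N$. The same two terms appear in our result. Confidence bounds for mixtures are studied by \citet{brennan2020} and \citet{ignatiadis2022}, goodness-of-fit tests by \citet{kania2025}, and adaptive estimation of the fraction of biased coins by \citet{leevaliant2021}. The recent preprint \emph{Estimating majority-vote accuracy and other threshold metrics from few answers} (arXiv:2612.48663) gives minimax estimation rates for the mass beyond a fixed threshold under a margin condition. Our problem calls for one-sided validity with no such condition, control over all score thresholds at once, and bounds that are sharp jointly in $\alpha$, $\eps$, $\eta$ and $K$.

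Technically, we use the duality between polynomial approximation and moment matching \citep{cai2011,wu2019}. The square root reflects the finer resolution of polynomials near the end of an interval, as in \citet{nisan1994}. Bernstein coefficients of Chebyshev polynomials are bounded in \citet{vinayak2019}, and without polynomial prefactors in \emph{Statistical limits and adaptive estimation of pass@$N$} (arXiv:2612.08876). We need a bound on the total variation of the coefficients of an arbitrary polynomial, and obtain it from the beta-binomial spectral decomposition \citep{diaconis2008}. The proof of Lemma~\ref{lem:tv} is in the spirit of the polynomial method of \citet{beals2001}.

\section{Method}

We first define a family of nonlinear coverage criteria and an algorithm that controls them. We then show how much calibration data any algorithm needs.

\emph{Setting.} The calibration points $(X_i,Y_i)$, $i\le n$, and the test point $(X,Y)$ are i.i.d., and every label has positive probability. A score $s:\cX\times\cY\to\R$ is fixed in advance. As in \citet{bhattacharyya2026}, all probabilities and expectations over the calibration data are conditional on $\cH:=\sigma(Y_1,\dots,Y_n)$, and we omit this from the notation. The number $N_y$ of examples of class $y$ is thus fixed. We denote their scores, in decreasing order, by $S^{(y)}_1\ge\dots\ge S^{(y)}_{N_y}$. For $t\in[-\infty,\infty]$, let
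\[
\cC_t(x):=\{y:s(x,y)\le t\},\qquad m_y(t):=m_y(\cC_t),\qquad Z_y(t):=\#\{j:S^{(y)}_j>t\}.
\]
Then $Z_y(t)\sim\mathrm{Bin}(N_y,m_y(t))$, independently across classes. We write $\Size(\cC):=\E_X|\cC(X)|$. A \emph{method} is any rule, possibly randomized, that maps the score and the calibration data to some $\Chat:\cX\to2^\cY$. The quantities $m_y(\Chat)$ and $\Size(\Chat)$ average over the test point only, so they are random.

\subsection{Nonlinear coverage criteria}

Let $w(y)\ge0$ be $\cH$-measurable weights summing to one. Call $\psi:[0,1]\to[0,1]$ a \emph{loss} if it is nondecreasing and left-continuous with $\psi(0)=0$. Define
\[
\Risk_\psi(\cC):=\sum_{y\in\cY}w(y)\,\psi\bigl(m_y(\cC)\bigr).
\]

\paragraph{Examples.} Take $w(y)=1/K$.
\begin{enumerate}[leftmargin=2em]
\item \emph{Macro-coverage.} The loss $\psi(\theta)=\theta$ gives one minus the macro-coverage.
\item \emph{Fraction of undercovered classes.} The loss $\psi(\theta)=\one\{\theta>\alpha\}$ gives $\Under_\alpha$.
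\item \emph{Undercoverage gap.} The loss $\psi(\theta)=(\theta-\alpha)_+$ gives the population version of the $\mathrm{UnderCovGap}$ metric of \citet{ding2026}.
\end{enumerate}

\subsection{Rank-weighted calibration}

With $N_y$ examples we cannot estimate $m_y(t)$ accurately, but we can estimate any polynomial of degree $N_y$ in $m_y(t)$ without bias. The noise then averages out across classes. We therefore choose polynomials $f_y$ of degree at most $N_y$ with $f_y\ge\psi$ on $[0,1]$, and expand them in the Bernstein basis:
\begin{equation}\label{eq:bernstein}
f_y(\theta)=\sum_{j=0}^{N_y}b_y(j)\binom{N_y}{j}\theta^j(1-\theta)^{N_y-j}.
\end{equation}
The \emph{rank weights} are $a_y(j):=b_y(j)-b_y(j-1)$, and the estimated risk is
\begin{equation}\label{eq:rhat}
\widehat R(t):=\sum_y w(y)\,b_y\bigl(Z_y(t)\bigr)=\sum_y w(y)\Bigl[b_y(0)+\sum_{j=1}^{N_y}a_y(j)\one\{S^{(y)}_j>t\}\Bigr].
\end{equation}

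The choice $f_y(\theta)=\theta$ gives $a_y(j)=1/N_y$, the weights of label-weighted conformal prediction. In general the weights can be negative. For example, let $N_y=2$ and $f_y(\theta)=\theta(1+\alpha-\theta)/\alpha$, which dominates $\one\{\theta>\alpha\}$. Then $a_y(1)=\frac{1+\alpha}{2\alpha}$ and $a_y(2)=-\frac{1-\alpha}{2\alpha}$. A second error in the same class lowers the estimate, because it is evidence that the errors are concentrated in few classes. A class that is never covered is charged $1$, whereas Markov's inequality charges it $1/\alpha$.

\begin{algorithm}[h]
\caption{Rank-weighted calibration}\label{alg:rw}
\begin{algorithmic}[1]
\Require Calibration data, score $s$, weights $w$, polynomials $f_y\ge\psi$ of degree at most $N_y$ (chosen without looking at the scores), target $\gamma>0$, error probability $\delta\in(0,1/10]$
\Ensure A map $\Chat$ with $\Risk_\psi(\Chat)\le\gamma$ with probability at least $1-\delta$
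\State Compute the rank weights from \eqref{eq:bernstein} and set $V_y\gets\sum_j|a_y(j)|$
\State $\sigma\gets\bigl(\sum_yw(y)^2V_y^2\bigr)^{1/2}$ and $\Delta\gets\sigma\sqrt{\log(1/\delta)/2}$
\State $\qhat\gets\inf\{t\in\R:\widehat R(u)\le\gamma-\Delta\text{ for all }u\ge t\}$, with $\inf\emptyset=\infty$
\State $\Chat\gets\cC_{\qhat}$
\end{algorithmic}
\end{algorithm}

Once the weights are known, $\qhat$ is found in one pass through the sorted scores.

\begin{theorem}\label{thm:valid}
For every distribution, score and loss, Algorithm~\ref{alg:rw} has the following properties.
\begin{enumerate}[(a)]
\item $\P(\Risk_\psi(\Chat)\le\gamma)\ge1-\delta$.
\item If a fixed $t\in[-\infty,\infty)$ satisfies $\sum_yw(y)f_y(m_y(u))\le\gamma-3\sigma\sqrt{\log(1/\delta)}$ for all real $u\ge t$, then $\P(\qhat\le t)\ge1-\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:valid}. Polynomials of higher degree follow $\psi$ more closely but have larger weights. Balancing the two effects, as we do in Appendix~\ref{app:poly}, gives an oracle inequality for arbitrary class counts.

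\begin{corollary}\label{cor:tail}
Let $\psi(\theta)=\one\{\theta>\alpha\}$ with $\alpha\in(0,1)$, and let $r\ge1$ be an integer. Suppose that $\kappa:=1/\bigl(\log(1/\delta)\sum_yw(y)^2\bigr)>1$, and put
\[
\tau_y:=\frac{9r}{\min\bigl\{N_y,\sqrt{N_y\log(\kappa)/6}\bigr\}}\in(0,\infty].
\]
There are explicit polynomials $f_y\ge\psi$ for which Algorithm~\ref{alg:rw} satisfies $\P(\qhat\le t)\ge1-\delta$ for every fixed $t$ with
\[
\sum_yw(y)\one\bigl\{\sqrt{m_y(t)}>\sqrt\alpha-\tau_y\bigr\}\le\gamma-2e^{-r}-3\kappa^{-1/4}.
\]
\end{corollary}

Each class thus pays a margin $\tau_y$ set by its own count, and classes with too few examples are counted as undercovered. The margin is on the scale of $\sqrt{m_y}$, and it decays like $1/N_y$ when $\kappa$ is large. This is why order $1/\sqrt\alpha$ examples can suffice.

\subsection{Optimal number of examples per class}

From now on $w(y)=1/K$, so that $\kappa=K/\log(1/\delta)$, and every class has $N$ examples. Given tolerances $\eps$ and $\eta$, the \emph{oracle} knows the distribution and uses
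\[
\cC^*:=\cC_{t^*},\qquad t^*:=\min\bigl\{t:\Under_{(1-\eps)\alpha}(\cC_t)\le\gamma-\eta\bigr\}.
\]
A method \emph{succeeds} if, for every feature space, score and distribution,
\[
\P\bigl(\Under_\alpha(\Chat)\le\gamma\bigr)\ge1-\delta
\qquad\text{and}\qquad
\P\bigl(\Size(\Chat)\le\Size(\cC^*)\bigr)\ge1-\delta .
\]
Let $N^*$ be the smallest $N$ for which some method succeeds. Since extra examples can be discarded, success is also possible with unequal counts whenever $\min_yN_y\ge N^*$.

A method is \emph{monotone} if $\Chat(x)=\{y:s(x,y)\le\qhat_y\}$, where each $\qhat_y$ is a function of the calibration labels, the calibration scores and a random seed, and is nondecreasing in every score. Standard, classwise and label-weighted conformal prediction are monotone at any nominal level. So is Algorithm~\ref{alg:rw} when its rank weights are nonnegative. Let $N^*_{\mathrm{mon}}$ be the smallest $N$ for which some monotone method succeeds.

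\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{eq:range}
\alpha,\eps,\gamma\in(0,1/2],\qquad\delta\in(0,1/10],\qquad\frac{6\log(1/\delta)}{K}\le\eta\le\min\Bigl\{\frac\gamma2,\frac1{32}\Bigr\},
\end{equation}
and let $B:=\log(1/\eta)/(\eps\sqrt\alpha)$. Then, up to universal constant factors,
\[
N^*\asymp B+\frac{B^2}{\log\bigl(K/\log(1/\delta)\bigr)}
\qquad\text{and}\qquad
N^*_{\mathrm{mon}}\asymp\frac{\log(1/\eta)}{\eps^2\alpha}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The monotone rate is the cost of deciding, for a single class and with error probability $\eta$, whether $m_y\le(1-\eps)\alpha$ or $m_y>\alpha$. In the worst case, then, monotone methods gain nothing from having many classes. The optimal method improves on them by a factor of order
\[
\min\Bigl\{\frac{\log\kappa}{\log(1/\eta)},\ \frac1{\eps\sqrt\alpha}\Bigr\}.
\]
It certifies that few classes are undercovered without learning which ones they are.

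Class-conditional coverage is usually defined on average over the calibration data. The same rates govern that notion, and below them the sets must contain a fixed fraction of all labels. Call a method \emph{valid on average} if, for every score and distribution, $\E\,m_y(\Chat)\le\alpha$ for all but at most $\gamma K$ classes.

\begin{corollary}\label{cor:average}
There are universal constants $c,C>0$ such that the following holds whenever $K\ge2/(\eps\alpha)$ and \eqref{eq:range} holds with $\delta=K^{-2}$.
\begin{enumerate}[(a)]
\item If $N\ge C(B+B^2/\log K)$, some method is valid on average and always has $\E\Size(\Chat)\le\Size(\cC^*)+1/K$.
\item If $N\le c(B+B^2/\log K)$, then for every method that is valid on average there are a score and a distribution for which $\cC^*$ returns singletons but $\E\Size(\Chat)\ge\eps\eta K/5$. For monotone methods, this holds whenever $N\le c\log(1/\eta)/(\eps^2\alpha)$.
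\end{enumerate}
\end{corollary}

\subsection{The exact price of a coverage criterion}

For continuous losses, the many-class limit can be determined exactly. Fix $N\ge1$ and $\delta\in(0,1/10]$. Call a slack $\eta>0$ \emph{attainable} if the following holds for every $\gamma>\eta$ and all sufficiently large $K$. There is a method such that, for every score and distribution, each of the events
\[
\Risk_\psi(\Chat)\le\gamma\qquad\text{and}\qquad\Size(\Chat)\le\Size(\cC_{t_\psi})
\]
has probability at least $1-\delta$, where $t_\psi:=\inf\{t:\Risk_\psi(\cC_t)\le\gamma-\eta\}$. Let
\[
E_N(\psi):=\min_{\deg f\le N}\ \max_{\theta\in[0,1]}|\psi(\theta)-f(\theta)|.
\]

\begin{theorem}\label{thm:price}
For a continuous loss $\psi$, every slack $\eta>2E_N(\psi)$ is attainable by Algorithm~\ref{alg:rw}, and no slack $\eta<2E_N(\psi)$ is attainable by any method.
\end{theorem}

The proof is in Appendix~\ref{app:price}. It follows that a continuous criterion can be guaranteed with vanishing slack exactly when its loss is a polynomial of degree at most $N$. For $N=1$ this leaves only multiples of the macro-coverage loss, and $N=2$ adds the quadratic losses.

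For the undercoverage gap, the price has a closed asymptotic form. \citet{bernstein1938} proved that for $|a|<1$, the best degree-$N$ approximation of $|x-a|$ on $[-1,1]$ has error $(\beta+o(1))\sqrt{1-a^2}/N$, where $\beta=0.2801\ldots$ \citep{varga1985}. With $x=2\theta-1$ and $a=2\alpha-1$, the loss $(\theta-\alpha)_+$ is $|x-a|/4$ plus a linear function. For fixed $\alpha\in(0,1)$, its price is therefore
\[
2E_N(\psi)=(\beta+o(1))\frac{\sqrt{\alpha(1-\alpha)}}{N}\qquad\text{as }N\to\infty .
\]

\section{Discussion}

Macro-coverage is the first level of a hierarchy. Each additional example per class makes one more degree of polynomial information about the class-conditional coverages available. When there are many classes, this is enough to protect most of them well before any one of them can be calibrated separately. Using this information in full requires giving up monotonicity in the scores.

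\emph{Limitations and future work.} Our results are theoretical, and we report no experiments. The constants in Theorem~\ref{thm:main} are large and have not been optimized, and the full square-root gain requires $\log\kappa\gtrsim B$. Since Theorem~\ref{thm:valid} holds for any polynomials $f_y\ge\psi$, in practice one could optimize them numerically for the observed class counts. The oracle applies one threshold to the given score. That score may contain class-specific adjustments learned from other data, but we do not compete with $K$ freely chosen thresholds. Finally, the lower bounds concern guarantees conditional on the calibration labels, which includes designs with fixed class counts. They do not rule out gains from averaging over random counts.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

\begin{proof}
Write $R(t):=\Risk_\psi(\cC_t)$ and $\bar R(t):=\E\widehat R(t)$. By \eqref{eq:bernstein},
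\[
\bar R(t)=\sum_yw(y)f_y(m_y(t))\ge R(t).
\]
The $y$th term of $\widehat R(t)$ lies in a fixed interval of length at most $w(y)V_y$.

\emph{Part (a).} The function $R$ is nonincreasing with $R(\infty)=0$. It is right-continuous on $[-\infty,\infty)$, because $m_y(u)\uparrow m_y(t)$ as $u\downarrow t$ and $\psi$ is left-continuous. Let $t^\circ:=\inf\{t:R(t)\le\gamma\}$. Then $R(\qhat)\le\gamma$ whenever $\qhat\ge t^\circ$. Fix a real $t<t^\circ$. On the event $\qhat<t$,
\[
\widehat R(t)\le\gamma-\Delta<R(t)-\Delta\le\bar R(t)-\Delta.
\]
By Hoeffding's inequality, this has probability at most $\exp(-2\Delta^2/\sigma^2)=\delta$ (and probability zero if $\sigma=0$). Letting $t\uparrow t^\circ$ gives $\P(\qhat<t^\circ)\le\delta$.

\emph{Part (b).} Let $D:=\sup_{u\in\R}(\widehat R(u)-\bar R(u))$. We first bound $\E D$. Classes with $V_y=0$ contribute nothing and are omitted. Let $\xi_y$ be independent uniform signs, and let $J_y$ be independent indices with $\P(J_y=j)=|a_y(j)|/V_y$. By \eqref{eq:rhat}, symmetrization and Jensen's inequality,
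\[
\E D\le2\,\E\sup_u\sum_y\xi_y\,w(y)V_y\operatorname{sign}(a_y(J_y))\,\one\{S^{(y)}_{J_y}>u\}.
\]
Condition on the scores and the indices, and order the classes by decreasing $S^{(y)}_{J_y}$. The sum is then a possibly empty initial partial sum of independent symmetric variables, whose total $T$ has variance $\sigma^2$. By L\'evy's inequality, the supremum exceeds $x>0$ with probability at most $\P(|T|>x)$. Hence $\E D\le2\E|T|\le2\sigma$.

Replacing the data of class $y$ changes $D$ by at most $w(y)V_y$. McDiarmid's inequality therefore gives $D\le2\sigma+\Delta$ with probability at least $1-\delta$. Since $\delta\le1/10$, we have $2\sigma+2\Delta\le3\sigma\sqrt{\log(1/\delta)}$. On this event, $\widehat R(u)\le\gamma-\Delta$ for all real $u\ge t$, and so $\qhat\le t$.
\end{proof}

\section{Proof of Corollary~\ref{cor:tail}}\label{app:poly}

For a function $f$ on $[0,1]$, write $\tilde f(\phi):=f(\sin^2(\phi/2))$. This identifies polynomials of degree at most $d$ with even trigonometric polynomials of degree at most $d$, and $\int_{-\pi}^\pi|\tilde f'|=2\int_0^1|f'|$. We use Bernstein's inequality: a trigonometric polynomial $T$ of degree at most $d$ satisfies $\|T'\|_p\le d\|T\|_p$ on the circle, for $1\le p\le\infty$ \citep[Chapter~X]{zygmund1959}.

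The first lemma bounds the rank weights.

\begin{lemma}\label{lem:weights}
Let $N\ge1$, let $f$ have degree at most $d\le N$, and let $b(0),\dots,b(N)$ be its coefficients in the Bernstein basis of degree $N$. Then
\[
\sum_{j=1}^N|b(j)-b(j-1)|\le4^{d^2/N}\int_0^1|f'|.
\]
\end{lemma}

\begin{proof}
Let $U_j\sim\mathrm{Beta}(j+\frac12,N-j+\frac12)$ and define
\[
(\mathsf Ag)(\theta):=\sum_{j=0}^N\E[g(U_j)]\binom Nj\theta^j(1-\theta)^{N-j}.
\]
The law of $U_j$ is the posterior after $j$ successes under the arcsine prior $\mathrm{Beta}(\frac12,\frac12)$. Hence $\mathsf A$ is self-adjoint in $L^2$ of that prior. For $k\le N$, the moment $\E U_j^k$ is a polynomial in $j$ of degree $k$ with leading coefficient $N!/(N+k)!$. So $\mathsf A$ maps $\theta^k$ to a polynomial of degree $k$ with leading coefficient
\[
\lambda_k=\frac{N!^2}{(N-k)!\,(N+k)!}=\prod_{i>N}\Bigl(1-\frac{k^2}{i^2}\Bigr),
\]
where the product telescopes. It follows that the $k$th orthogonal polynomial of the arcsine law, which is $\cos k\phi$ in the variable $\phi$, is an eigenfunction of $\mathsf A$ with eigenvalue $\lambda_k$.

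Write $\Phi(z):=\prod_{i>N}(1-z/i^2)^{-1}=\sum_{l\ge0}c_lz^l$ for $|z|<(N+1)^2$. Then $c_l\ge0$ and $\Phi(k^2)=1/\lambda_k$. Define a polynomial $g$ by
\[
\tilde g:=\sum_{l\ge0}c_l(-1)^l\tilde f^{(2l)}.
\]
This operation multiplies $\cos k\phi$ by $\Phi(k^2)$, so $\mathsf Ag=f$. Bernstein's inequality with $p=1$ gives $\int_0^1|g'|\le\Phi(d^2)\int_0^1|f'|$. Since $\log\Phi$ is convex on $[0,N^2]$ and vanishes at zero,
\[
\Phi(d^2)\le\Phi(N^2)^{d^2/N^2}=\binom{2N}{N}^{d^2/N^2}\le4^{d^2/N}.
\]
By uniqueness of the Bernstein coefficients,
\[
b(j)=\E g(U_j)=g(0)+\int_0^1g'(x)\P(U_j>x)\,dx.
\]
As $\P(U_j>x)$ is nondecreasing in $j$, we conclude that $\sum_j|b(j)-b(j-1)|\le\int_0^1|g'|$.
\end{proof}

The second lemma constructs the polynomials by smoothing with a Jackson kernel.

\begin{lemma}\label{lem:majorant}
For every integer $r\ge1$ and $0<\tau\le\sqrt\alpha$, there is a polynomial $f$ of degree at most $9r/\tau$ with $\int_0^1|f'|\le1$ and
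\[
\one\{\theta>\alpha\}\le f(\theta)\le\one\{\sqrt\theta>\sqrt\alpha-\tau\}+2e^{-r}\qquad\text{for all }\theta\in[0,1].
\]
\end{lemma}

\begin{proof}
Let $M:=\lceil e\pi/\tau\rceil$ and $J_0(u):=\bigl|M^{-1}\sum_{k=0}^{M-1}e^{iku}\bigr|^{2r}$. This is an even trigonometric polynomial of degree $r(M-1)\le9r/\tau$. It is the squared modulus of a sum of at most $rM$ exponentials whose coefficients add to one. Parseval's identity and the Cauchy--Schwarz inequality give $\int_{-\pi}^\pi J_0\ge2\pi/(rM)$. Also $J_0(u)\le(\pi/(M|u|))^{2r}$ for $|u|\le\pi$. The normalized kernel $J:=J_0/\int J_0$ therefore satisfies
\[
\int_{\tau\le|u|\le\pi}J\le\frac r{2r-1}\Bigl(\frac\pi{M\tau}\Bigr)^{2r-1}\le e^{-r}.
\]
Put $\phi_\alpha:=2\arcsin\sqrt\alpha\ge2\tau$. Let $I$ be the periodic indicator of $\{\phi_\alpha-\tau\le|\phi|\le\pi\}$, and define $f$ by $\tilde f:=J*I+e^{-r}$. Then $0\le f\le1+e^{-r}$. Convolution with $J$ does not increase total variation, so $\int_0^1|f'|\le1$.

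Now let $\theta=\sin^2(\phi/2)$ with $|\phi|\le\pi$. If $\theta>\alpha$, then $|\phi|>\phi_\alpha$, so $(J*I)(\phi)\ge1-e^{-r}$. If $\sqrt\theta\le\sqrt\alpha-\tau$, then $|\phi|\le\phi_\alpha-2\tau$ because the sine is $1$-Lipschitz, so $(J*I)(\phi)\le e^{-r}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
If $\tau_y\le\sqrt\alpha$, take $f_y$ from Lemma~\ref{lem:majorant} with $\tau=\tau_y$. Otherwise take $f_y\equiv1$, which satisfies the same two-sided bound and has $V_y=0$. The degree of $f_y$ is at most $\min\{N_y,\sqrt{N_y\log(\kappa)/6}\}$. Lemma~\ref{lem:weights} gives $V_y\le4^{\log(\kappa)/6}\le\kappa^{1/4}$, and so $\sigma\sqrt{\log(1/\delta)}\le\kappa^{-1/4}$. Since each $m_y$ is nonincreasing, the hypothesis on $t$ implies that of Theorem~\ref{thm:valid}(b).
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:average}}\label{app:main}

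Throughout this appendix, $\alpha_\pm:=(1\pm\eps)\alpha$. Condition \eqref{eq:range} implies $e^{-\eta K/6}\le\delta$, $\eta K>13$ and $\kappa\ge192$.

\subsection{Upper bounds}

\emph{A monotone method.} Let $\bar\alpha:=(1-\eps/2)\alpha$, and define
\[
\hat t_y:=\min\{t:Z_y(t)\le N\bar\alpha\},\qquad
\qhat:=\min\bigl\{t:\#\{y:\hat t_y>t\}\le(\gamma-\eta/2)K\bigr\}.
\]
Both are order statistics, so the method $\Chat=\cC_{\qhat}$ is monotone. Let $t_y(a):=\min\{t:m_y(t)\le a\}$, and call class $y$ \emph{accurate} if $t_y(\alpha)\le\hat t_y\le t_y(\alpha_-)$. By Chernoff's bound, a class is inaccurate with probability at most
\[
\P\bigl(\mathrm{Bin}(N,\alpha)\le N\bar\alpha\bigr)+\P\bigl(\mathrm{Bin}(N,\alpha_-)>N\bar\alpha\bigr)\le2e^{-N\eps^2\alpha/8}.
\]
This is at most $\eta/8$ when $N\ge8\log(16/\eta)/(\eps^2\alpha)$. A second Chernoff bound shows that, with probability at least $1-e^{-\eta K/6}\ge1-\delta$, at most $\eta K/2$ classes are inaccurate.

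Work on this event. A class with $m_y(\qhat)>\alpha$ is inaccurate or has $\hat t_y>\qhat$, so there are at most $\gamma K$ such classes. A class with $\hat t_y>t^*$ is inaccurate or has $m_y(t^*)>\alpha_-$. There are at most $(\gamma-\eta/2)K$ such classes, so $\qhat\le t^*$. This proves the upper bound on $N^*_{\mathrm{mon}}$.

\emph{General methods.} If $\kappa<(6/\eta)^4$, then $\log\kappa\le7\log(1/\eta)$. In that case $B^2/\log\kappa\ge\log(1/\eta)/(7\eps^2\alpha)$, and the monotone method already gives the claimed bound.

If $\kappa\ge(6/\eta)^4$, apply Corollary~\ref{cor:tail} with $r=\lceil\log(4/\eta)\rceil\le2\log(1/\eta)$. Then $2e^{-r}+3\kappa^{-1/4}\le\eta$. If $N\ge36B+6(36B)^2/\log\kappa$, we also have
\[
\tau_y\le\eps\sqrt\alpha/2\le\sqrt\alpha-\sqrt{\alpha_-}.
\]
So $t^*$ satisfies the hypothesis of the corollary, and $\P(\qhat\le t^*)\ge1-\delta$. Validity is Theorem~\ref{thm:valid}(a). \qed

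\subsection{Reduction to two priors}

We now turn to the lower bounds. Let $\cX=\cY$ and $s(x,y)=\one\{x\ne y\}$, so that $X$ can be read as a classifier's top guess. Class $1$ has probability $1/2$, and the other classes are equally likely. Given $Y=y$, let $X=1$ with probability $\theta_y$ and $X=y$ otherwise, where $\theta_1=0$. The data of class $1$ are deterministic, so its count plays no role. We have $\cC_0(x)=\{x\}$ and $m_y(\cC_0)=\theta_y$. Moreover, every map $\cC$ satisfies
\begin{equation}\label{eq:family}
\Size(\cC)\ge|\cC(1)|/2,\qquad\text{and}\qquad m_y(\cC)\ge\theta_y\ \text{ whenever }y\notin\cC(1).
\end{equation}

Call $\theta=(\theta_y)$ \emph{easy} if at most $(\gamma-\eta)K$ of its entries exceed $\alpha_-$. In that case $\cC^*=\cC_0$ returns singletons. Call $\theta$ \emph{hard} if at least $(\gamma+\eta)K$ of its entries are at least $\alpha_+$. In that case, by \eqref{eq:family}, $\Under_\alpha(\cC)\le\gamma$ forces $|\cC(1)|\ge\eta K$.

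Let $\pi_0,\pi_1$ be distributions on $[0,1]$ with
\begin{equation}\label{eq:priors}
\pi_0\bigl((\alpha_-,1]\bigr)\le\eta/2,\qquad\pi_1(\{\alpha_+\})\ge16\eta.
\end{equation}
For $i\in\{0,1\}$, set $\theta_y=1$ for a fixed collection of $\lfloor(\gamma-2\eta)K\rfloor$ classes other than class $1$. Draw the remaining entries $\theta_y$, $y\ne1$, independently from $\pi_i$. Let $Q_i$ be the resulting joint law of $\theta$, the data and $\Chat$.

The number of random entries is between $K/2$ and $K$. By Chernoff's bound, under $Q_0$ more than $\eta K$ of them exceed $\alpha_-$ with probability at most $e^{-\eta K/6}$. Under $Q_1$, fewer than $4\eta K$ of them equal $\alpha_+$ with probability at most $e^{-\eta K}$. Therefore
\begin{equation}\label{eq:easyhard}
Q_0(\theta\text{ is easy})\ge1-\delta,\qquad Q_1(\theta\text{ is hard})\ge1-\delta.
\end{equation}
Let $\cE:=\{|\Chat(1)|\ge\eta K\}$. On this event $\Size(\Chat)>1$. Every successful method thus satisfies
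\begin{equation}\label{eq:test}
Q_0(\cE)+Q_1(\cE^c)\le4\delta.
\end{equation}

Write $\mathrm{Bin}(N,\pi)$ for the binomial mixture with mixing law $\pi$. Under $Q_i$, the error count $Z_y(0)$ of a class with a random entry has law $\mathrm{Bin}(N,\pi_i)$. Given this count, the positions of the errors are uniform. To couple the two experiments, it therefore suffices to couple the counts, independently across classes, and to use the same random orderings and the same seed.

\subsection{Lower bound for monotone methods}

Take
\[
\pi_0=(1-\eta/2)\,\delta_{\alpha_-}+(\eta/2)\,\delta_1,\qquad\pi_1=16\eta\,\delta_{\alpha_+}+(1-16\eta)\,\delta_0,
\]
where $\delta_x$ is the point mass at $x$. These satisfy \eqref{eq:priors}. Suppose that $N\le\log(1/\eta)/(4800\eps^2\alpha)$. We show that the hard problem then produces stochastically \emph{fewer} errors than the easy one.

The $\chi^2$-divergence of $\mathrm{Bin}(N,\alpha_+)$ from $\mathrm{Bin}(N,\alpha_-)$ is
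\[
\chi^2=\Bigl(1+\frac{(2\eps\alpha)^2}{\alpha_-(1-\alpha_-)}\Bigr)^N-1\le e^{16N\eps^2\alpha}-1\le\eta^{-1/300}-1\le\frac1{300\eta}.
\]
Fix $1\le j\le N$ and let $p_\pm:=\P(\mathrm{Bin}(N,\alpha_\pm)\ge j)$. The Cauchy--Schwarz inequality gives $p_+\le p_-+\sqrt{p_-\chi^2}$. Using $16\eta\le1/2$ and $16\sqrt x\le1/2+128x$, we obtain
\[
16\eta\,p_+\le\frac{p_-}2+\frac\eta2+128\eta\chi^2p_-\le\frac\eta2+\Bigl(1-\frac\eta2\Bigr)p_-.
\]
The two ends of this display are the probabilities of at least $j$ errors under $\mathrm{Bin}(N,\pi_1)$ and $\mathrm{Bin}(N,\pi_0)$, respectively. We can therefore couple the experiments so that every score under $Q_1$ is at most the corresponding score under $Q_0$. For a monotone method this gives $Q_0(\cE)\ge Q_1(\cE)$, which contradicts \eqref{eq:test}. \qed

\subsection{Lower bound for all methods}

We need priors that satisfy \eqref{eq:priors} and share many moments.

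\begin{lemma}\label{lem:priors}
Under \eqref{eq:range}, there are an integer $d\ge0$ with $d+1\ge B/5000$ and distributions $\pi_0,\pi_1$ satisfying \eqref{eq:priors} whose first $d$ moments agree.
\end{lemma}

\begin{proof}
Let $\ell\ge1$ be the largest integer with $32\eta\cdot22^{\ell-1}\le1$. Then $\log(1/\eta)<\log32+\ell\log22\le7\ell$. Put $h:=2\eps\sqrt\alpha$ and $d:=\lfloor\ell/(128eh)\rfloor$, so that $d+1\ge B/5000$.

Let $\phi_\pm:=2\arcsin\sqrt{\alpha_\pm}$. Then $\phi_-\ge\sqrt{2\alpha}\ge h$. Since $\theta(1-\theta)\ge\alpha/8$ on $[\alpha_-,\alpha_+]$,
\[
\phi_+-\phi_-=\int_{\alpha_-}^{\alpha_+}\frac{d\theta}{\sqrt{\theta(1-\theta)}}\le3h.
\]
The nodes $u_i:=\phi_--ih/\ell$, for $i=1,\dots,\ell$, thus lie in $[0,\phi_-]$ and within $4h$ of $\phi_+$. In particular, $x_i:=\sin^2(u_i/2)\le\alpha_-$. Let $L_i$ be the value at $\phi_+$ of the $i$th Lagrange basis polynomial for these nodes. Then
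\[
\sum_{i=1}^\ell|L_i|\le\sum_{i=1}^\ell\frac{(4\ell)^{\ell-1}}{(i-1)!\,(\ell-i)!}=\frac{(8\ell)^{\ell-1}}{(\ell-1)!}\le(8e)^{\ell-1}\le22^{\ell-1}.
\]
Let $f$ have degree at most $d$. The interpolation remainder formula for $\tilde f$, followed by Bernstein's inequality with $p=\infty$, gives
\[
\Bigl|f(\alpha_+)-\sum_iL_if(x_i)\Bigr|\le\frac{(4h)^\ell}{\ell!}\|\tilde f^{(\ell)}\|_\infty\le\Bigl(\frac{4ehd}\ell\Bigr)^\ell\max_{[0,1]}|f|\le\frac1{32}\max_{[0,1]}|f|.
\]
By the Hahn--Banach and Riesz theorems, this remainder equals $\int f\,d\nu$ for all such $f$, where $\nu$ is a signed measure on $[0,1]$ of total variation norm at most $1/32$.

Let $\mu:=\sum_iL_i\delta_{x_i}+\nu$, with Jordan decomposition $\mu^+-\mu^-$. The measures $\mu^+$ and $\delta_{\alpha_+}+\mu^-$ have the same moments of orders $0,\dots,d$. Their common mass $W$ satisfies $W\le2\cdot22^{\ell-1}\le1/(16\eta)$, and $\mu^+((\alpha_-,1])\le1/32$. Hence
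\[
\pi_0:=16\eta\,\mu^++(1-16\eta W)\delta_0,\qquad\pi_1:=16\eta\,(\delta_{\alpha_+}+\mu^-)+(1-16\eta W)\delta_0
\]
have the required properties.
\end{proof}

Matching moments makes the mixtures close, even when $N$ is much larger than $d$.

\begin{lemma}\label{lem:tv}
Suppose the first $d$ moments of $\pi_0$ and $\pi_1$ agree, and let $v:=d_{\mathrm{TV}}(\mathrm{Bin}(N,\pi_0),\mathrm{Bin}(N,\pi_1))$. Then $v=0$ if $N\le d$, and otherwise $v\le3\exp\bigl(-(d+1)^2/(4N)\bigr)$.
\end{lemma}

\begin{proof}
Fix $A\subseteq\{0,\dots,N\}$ and let $F(\theta):=\P(\mathrm{Bin}(N,\theta)\in A)-1/2$. This is a polynomial of degree at most $N$, which proves the first claim.

For the second, let $z(\phi):=(\cos(\phi/2),\sin(\phi/2))^{\otimes N}$, a unit vector in $\mathbb C^{2^N}$. Its squared coordinates are the probabilities of the outcomes of $N$ Bernoulli trials with success probability $\sin^2(\phi/2)$. So $\tilde F(\phi)=\langle\Lambda z(\phi),z(\phi)\rangle$ for a diagonal matrix $\Lambda$ with entries $\pm1/2$. The vectors $u:=(1,-i)/\sqrt2$ and $\bar u$ are orthonormal, and
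\[
(\cos(\phi/2),\sin(\phi/2))=\bigl(e^{i\phi/2}u+e^{-i\phi/2}\bar u\bigr)/\sqrt2.
\]
Expanding the tensor power gives $z(\phi)=\sum_{k=0}^Ne^{i(2k-N)\phi/2}\zeta_k$, where the $\zeta_k$ are fixed orthogonal vectors with $\|\zeta_k\|^2=2^{-N}\binom Nk$.

Let $z_d(\phi)$ keep only the terms with $|2k-N|\le d$. Then $\|z_d\|\le1$, and Hoeffding's inequality gives $\|z-z_d\|^2\le2e^{-(d+1)^2/(2N)}$. The function $\langle\Lambda z_d,z_d\rangle$ is a real trigonometric polynomial of degree at most $d$, and it differs from $\tilde F$ by at most $\|z-z_d\|$. Since $\tilde F$ is even, the same holds for the even part of this function. Thus $F$ is uniformly within $\sqrt2\,e^{-(d+1)^2/(4N)}$ of a polynomial of degree at most $d$ on $[0,1]$. That polynomial has the same mean under both priors, so
\[
\Bigl|\int F\,d\pi_1-\int F\,d\pi_0\Bigr|\le2\sqrt2\,e^{-(d+1)^2/(4N)}.\qedhere
\]
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. Use the priors of Lemma~\ref{lem:priors}, and couple each class maximally. The two experiments then produce the same $\Chat$ with probability at least $(1-v)^K$. If some method succeeds, \eqref{eq:test} gives
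\[
(1-v)^K\le4\delta\le\delta^{1/3},\qquad\text{so that}\qquad v\ge1-e^{-1/(3\kappa)}\ge\frac1{4\kappa}.
\]
By Lemma~\ref{lem:tv}, this requires both
\[
N\ge d+1\qquad\text{and}\qquad N\ge\frac{(d+1)^2}{4\log(12\kappa)}\ge\frac{(d+1)^2}{8\log\kappa}.
\]
Since $d+1\ge B/5000$, the lower bound on $N^*$ follows. \qed

\subsection{Proof of Corollary~\ref{cor:average}}

With $\delta=K^{-2}$, the hypotheses imply $\delta\le\min\{\eps\alpha/2,\eps\eta/10\}$ and $\log\kappa\ge\frac12\log K$.

\emph{Part (a).} Run the method from the upper bound on $N^*$ with $\bar\alpha=(1-\eps/2)\alpha$ and $\eps/2$ in place of $\alpha$ and $\eps$. This changes $B$ by a bounded factor. The new oracle threshold is at most $t^*$, because $(1-\eps/2)\bar\alpha\ge\alpha_-$. Hence $\E\Size(\Chat)\le\Size(\cC^*)+\delta K$.

The method outputs $\cC_{\qhat}$, where $\qhat\ge t^\circ:=\min\{t:\Under_{\bar\alpha}(\cC_t)\le\gamma\}$ with probability at least $1-\delta$. All but at most $\gamma K$ classes have $m_y(t^\circ)\le\bar\alpha$. Each of these has $\E\,m_y(\Chat)\le\bar\alpha+\delta\le\alpha$.

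\emph{Part (b).} Fix a hard $\theta$. By \eqref{eq:family} and validity on average, at least $\eta K$ classes satisfy $\alpha_+\P(y\notin\Chat(1))\le\alpha$. Each of them belongs to $\Chat(1)$ with probability at least $\eps/(1+\eps)\ge2\eps/3$. So \eqref{eq:easyhard} gives $\E_{Q_1}|\Chat(1)|\ge0.6\,\eps\eta K$, for any priors satisfying \eqref{eq:priors}.

For a general method, take the priors of Lemma~\ref{lem:priors}. If $c$ is small enough, then either $N\le d$ or $N\le(d+1)^2/(16\log K)$. Lemma~\ref{lem:tv} then gives $Kv\le3K^{-3}\le\delta$. For a monotone method, take instead the priors and the coupling from the monotone lower bound. In both cases,
\[
\E_{Q_0}|\Chat(1)|\ge\E_{Q_1}|\Chat(1)|-\delta K.
\]
By \eqref{eq:easyhard}, values of $\theta$ that are not easy contribute at most $\delta K$ to the left side. Hence some easy $\theta$ has $\E|\Chat(1)|\ge0.4\,\eps\eta K$, and \eqref{eq:family} gives $\E\Size(\Chat)\ge\eps\eta K/5$. \qed

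\section{Proof of Theorem~\ref{thm:price}}\label{app:price}

\begin{proof}
First let $\eta>2E_N(\psi)$. Adding $E_N(\psi)$ to a best approximation gives a polynomial $f$ with $\psi\le f\le\psi+2E_N(\psi)$. Run Algorithm~\ref{alg:rw} with $f_y=f$ for all $y$. Then $\sigma=V/\sqrt K$, where $V$ depends only on $\psi$ and $N$. For all real $u\ge t_\psi$,
\[
\frac1K\sum_yf(m_y(u))\le\gamma-\bigl(\eta-2E_N(\psi)\bigr).
\]
For all large $K$, Theorem~\ref{thm:valid} therefore gives both required properties.

Now let $0<\eta<2E_N(\psi)$, and write $2E_N(\psi)=\eta+4\rho$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu$ of total variation norm one that annihilates the polynomials of degree at most $N$ and has $\int\psi\,d\mu=E_N(\psi)$. Then $\pi_1:=2\mu^+$ and $\pi_0:=2\mu^-$ are probability distributions with the same first $N$ moments, and
\[
\int\psi\,d\pi_1-\int\psi\,d\pi_0=\eta+4\rho.
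\]
Take $\gamma:=\int\psi\,d\pi_0+\eta+\rho$. Use the family of distributions from Appendix~\ref{app:main}, now with all of $\theta_2,\dots,\theta_K$ drawn independently from $\pi_i$. The data, and hence $\Chat$, have the same law for $i=0$ and $i=1$.

Suppose that $\eta$ is attainable. Under $\pi_0$, the law of large numbers gives $\Risk_\psi(\cC_0)\le\gamma-\eta$ with probability tending to one. On that event $\Size(\cC_{t_\psi})\le1$. By \eqref{eq:family}, it follows that $|\Chat(1)|\le2$ with probability at least $1-\delta-o(1)$.

Under $\pi_1$, we have $\Risk_\psi(\cC_0)\ge\gamma+2\rho$ with probability tending to one. By \eqref{eq:family},
\[
\Risk_\psi(\Chat)\ge\Risk_\psi(\cC_0)-|\Chat(1)|/K.
\]
So $|\Chat(1)|\ge2\rho K$ with probability at least $1-\delta-o(1)$. For large $K$ these two conclusions are incompatible, since $\Chat$ has the same law under both priors and $\delta\le1/10$.
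\end{proof}

\end{document}
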